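# Particle-SDCA Revisited: A short proof of exponential convergence for mean field neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the exponential convergence of Particle-SDCA, the algorithm of Oko, Suzuki, Nitanda and Wu (2022) for two-layer neural networks in the mean field regime. The main difficulty is that the importance weights depend on the particles they re-weight. We remove this dependence by expanding the weights in a power series whose coefficients have deterministic bounds. The particle error is then controlled by the variance of an i.i.d. average, and it enters the classical SDCA recursion as one additive term. The argument needs no auxiliary trajectories, Rademacher complexity or union bounds. It also gives a stronger theorem: the expected duality gap is bounded without conditioning on a good event, under fewer assumptions, and with no logarithmic factor in the number of particles.

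## 1 Introduction

In the mean field regime, a two-layer neural network is described by the distribution of its neurons, and entropy-regularized risk minimization is a convex problem in that distribution. Nitanda et al. (2021) used this convexity to obtain a particle method with a polynomial rate. Oko et al. (2022) then introduced Particle-SDCA (P-SDCA), which runs stochastic dual coordinate ascent (SDCA; Shalev-Shwartz & Zhang, 2013) on the Fenchel dual. Their main theorem states that the duality gap decays exponentially in the number of iterations.

Each SDCA step requires an integral against a Gibbs density. P-SDCA estimates it from particles that are drawn once every $\tilde n$ steps and re-weighted in between. The weights are computed from the iterates, which were computed from the same particles. Error bounds for importance sampling with a fixed target therefore do not apply directly.

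Oko et al. (2022, Appendix C) handle this by comparing the algorithm with two auxiliary dual trajectories and two auxiliary weight sequences. They control the discrepancies by Rademacher complexity and Gronwall's lemma, and transfer them to the duality gap through smoothness estimates for both objectives. The proof takes fifteen lemmas and two intermediate theorems. We are not aware of a shorter proof in the literature.

**Our contribution.** We work only with the iterates that the algorithm produces. The proof consists of a duality identity, three short lemmas and a scalar recursion (see Table 1 for a comparison of the conclusions).

- We bound the re-weighting error by conditioning on the chosen coordinates and expanding the exponential weight. The monomials are then fixed functions, and their random coefficients can be replaced by deterministic bounds (Lemma 3).
- We show that an error $\xi$ in the integral costs only a multiple of $\xi^2$ in the SDCA ascent inequality (Lemma 2). Hence no comparison between trajectories is needed.
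- We recover Theorem 1 of Oko et al. (2022) for both output options. Their Assumption 2 and their lower bound on $\lambda_2$ are not needed, and the doubly exponential constant becomes singly exponential.

| | Oko et al. (2022) | This paper |
|---|---|---|
| Assumptions | (A1)–(A4), $\lambda_2\ge 2B/n$ | (A1), (A2) |
| Expected gap | conditional on an event | unconditional |
| Particles at sampling accuracy $\epsilon$ | $\hat C_2^2\epsilon^{-2}\log(4nT_{\rm end}/\delta)$ | $\epsilon^{-2}$ |
| $\hat C_1^{-1}$ | $O(\lambda_2^{-1/2}\hat C_2e^{\nu(2\hat C_2+1)})$ | $3e^{4\nu}$ |
| $\hat C_3$ | $O(\max\{\tilde s^{-1},\lambda_2^{-3/2}(1+\tilde s^{-1/2})\})$ | $44/\gamma$ |

Table 1: The two guarantees, in the notation of Sections 3 and 4. Here $\nu=\tilde n/(1+n\gamma\lambda_2)$ and $\hat C_2=\exp(4B_1\tilde n/(n\lambda_2))$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $\langle\mu,\phi\rangle=\int\phi\,\mathrm d\mu$ and $\mathrm{TV}(p\|p')=\frac12\int|p-p'|\,\mathrm d\theta$, identifying a density with its measure. For a random variable $X$, let $\|X\|_{L^2}=(\mathbb E X^2)^{1/2}$.

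For $i\in[n]$, let $h_i(\theta)$ be the output on the $i$-th example of a neuron with parameter $\theta\in\mathbb R^{\tilde d}$, and let $\ell_i:\mathbb R\to\mathbb R$ be the corresponding loss. Given $\lambda_1,\lambda_2>0$, the primal objective on probability densities is

$$P(p)=\frac1n\sum_{i=1}^n\ell_i(\langle p,h_i\rangle)+\lambda_1\int\|\theta\|^2p\,\mathrm d\theta+\lambda_2\int p\log p\,\mathrm d\theta .$$

The following assumption is in force throughout.

**Assumption 1.** For every $i\in[n]$:

(A1) $\ell_i$ is convex and differentiable, and $\ell_i'$ is $(1/\gamma)$-Lipschitz.

(A2) $h_i$ is measurable and $|h_i|\le1$.

Let $\ell_i^*(x)=\sup_y\{xy-\ell_i(y)\}$. We use two textbook facts (Rockafellar & Wets, 1998, Propositions 11.3 and 12.60). First, $\ell_i^*$ is closed and $\gamma$-strongly convex. Second, $\ell_i(y)+\ell_i^*(x)\ge xy$, and

$$\ell_i(y)+\ell_i^*(x)=xy\iff x=\ell_i'(y)\iff y\in\partial\ell_i^*(x).\tag{1}$$

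## 3 The Particle-SDCA method

### 3.1 Dual problem

For $g\in\mathbb R^n$, define the Gibbs density $p[g]$, with normalizing constant $Z(g)$, and the dual objective by

$$p[g](\theta)=\frac1{Z(g)}\exp\Big\{-\frac1{\lambda_2}\Big(\frac1n\sum_{i=1}^ng_ih_i(\theta)+\lambda_1\|\theta\|^2\Big)\Big\},\qquad D(g)=-\frac1n\sum_{i=1}^n\ell_i^*(g_i)-\lambda_2\log Z(g).$$

Let $D^*=\sup D$, and denote the duality gap by $G(g)=P(p[g])-D(g)$. We also put

$$f_i(g)=\langle p[g],h_i\rangle\in[-1,1],\qquad G_i(g)=\ell_i(f_i(g))+\ell_i^*(g_i)-g_if_i(g).$$

The iterates will stay in the box $\mathcal I=\prod_iI_i$, where $I_i=\ell_i'([-1,1])$.

**Proposition 1.** *For $g\in\mathcal I$,*

$$0\le D^*-D(g)\le G(g)=\frac1n\sum_{i=1}^nG_i(g)\le\frac2\gamma .$$

This requires only weak duality and is proved in Appendix A.

### 3.2 Particle update

We fix a re-sampling interval $\tilde n\in[n]$ and abbreviate

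$$c=\frac1{n\lambda_2},\qquad\rho=\Big(n+\frac1{\gamma\lambda_2}\Big)^{-1}\le\frac1n,\qquad\tilde s=\frac{\tilde n\rho}2\le\frac12,\qquad\nu=\frac{\tilde n}{1+n\gamma\lambda_2}.$$

Given the current value $x$ of the $i$-th coordinate and an estimate $H$ of $f_i(g)$, the new value is

$$U_i(x,H)=\operatorname*{argmax}_{z\in\mathbb R}\Big\{-\ell_i^*(z)+H(z-x)-\frac c2(z-x)^2\Big\}.\tag{2}$$

---

**Algorithm 1** P-SDCA (Oko et al., 2022, Algorithm 2)

Fix $g^{(0)}\in\mathcal I$ and put $t_{\rm end}=\tilde nT_{\rm end}$. For $T=0,\dots,T_{\rm end}-1$:

1. *Sampling.* Draw $\theta_1,\dots,\theta_{M_T}$, i.i.d. given the past, from a density $p_T$ with $\mathrm{TV}(p_T\|p[g^{(\tilde nT)}])\le\epsilon_T$. Set $r_m=1/M_T$.
2. *Re-weighting.* For $t=\tilde nT,\dots,\tilde n(T+1)-1$, draw $i_t\in[n]$ uniformly and independently of the past. Leaving the other coordinates unchanged, set
$$H_t=\frac{\sum_mr_mh_{i_t}(\theta_m)}{\sum_mr_m},\qquad g^{(t+1)}_{i_t}=U_{i_t}(g^{(t)}_{i_t},H_t),\qquad r_m\leftarrow r_m\,e^{-c(g^{(t+1)}_{i_t}-g^{(t)}_{i_t})h_{i_t}(\theta_m)}.$$

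Return $g_{\rm out}$, chosen uniformly at random from the last $N$ iterates, where $N\le t_{\rm end}+1$. Option (A) takes $N=1$, and Option (B) takes $n\le N\le2n$.

---

Oko et al. describe Option (B) with $N=n$ in their text and with $N=\tilde n\lceil n/\tilde n\rceil$ in their pseudocode. Both are covered here. By (1), the condition $g^{(0)}\in\mathcal I$ is their condition $|\ell_i^{*\prime}(g_i^{(0)})|\le1$. We do not need their further condition $\ell_i^*(g^{(0)}_i)\le\ell_i^*(0)$.

## 4 Convergence analysis

**Theorem 1.** *Under Assumption 1, let $\hat C_1=\frac13e^{-4\nu}$ and $\hat C_3=44/\gamma$. If*

$$\epsilon_T\le\hat C_1e^{-\tilde sT/2},\qquad M_T\ge\epsilon_T^{-2}\qquad(1\le T<T_{\rm end}),\tag{3}$$

*then*

$$\mathbb E\big[P(p[g_{\rm out}])-D(g_{\rm out})\big]\le\frac{\hat C_3}{N\rho}\,e^{-\rho t_{\rm end}/2}.\tag{4}$$

*In particular, the expected duality gap is at most $\epsilon_P$ whenever*

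$$\text{(Option A)}\qquad t_{\rm end}\ge2\Big(n+\frac1{\gamma\lambda_2}\Big)\log\Big(\Big(n+\frac1{\gamma\lambda_2}\Big)\frac{\hat C_3}{\epsilon_P}\Big),\tag{5}$$

$$\text{(Option B)}\qquad t_{\rm end}\ge2\Big(n+\frac1{\gamma\lambda_2}\Big)\log\Big(\Big(1+\frac1{n\gamma\lambda_2}\Big)\frac{\hat C_3}{\epsilon_P}\Big).\tag{6}$$

Appendix B contains the complete proof. The original statement follows by comparing constants, which we do in Appendix C. It involves $B_1=\max_i\sup_{|x|\le1}(\ell_i(x)-\inf\ell_i)$, whose finiteness is part of Assumption 2 of Oko et al.

**Corollary 1** (Theorem 1 of Oko et al., 2022). *Let Assumption 1 hold, let $B_1<\infty$ and $0<\delta<1$, and put $\hat C_2=\exp(4B_1\tilde n/(n\lambda_2))$. There are constants with*

$$\hat C_1^{-1}=O\big(\lambda_2^{-1/2}\hat C_2e^{\nu(2\hat C_2+1)}\big),\qquad\hat C_3=O\big(\max\{\tilde s^{-1},\lambda_2^{-3/2}(1+\tilde s^{-1/2})\}\big)\tag{7}$$

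*for which the following holds. If*

$$\epsilon_T\le\hat C_1e^{-\tilde sT/2},\qquad M_T\ge\hat C_2^2\epsilon_T^{-2}\log(4nT_{\rm end}/\delta)\qquad(1\le T<T_{\rm end}),$$

*and $t_{\rm end}$ satisfies (5) or (6) according to the option, then $\mathbb E[G(g_{\rm out})\mid\mathcal E]\le\epsilon_P$ for an event $\mathcal E$ of probability at least $1-\delta$.*

The original condition for Option (B) has an additional term $\lceil n/\tilde n\rceil$, so it implies (6).

**Remark 1.** The implied constants in (7) depend only on the losses and on an upper bound for $\lambda_2$. This is also how the original statement must be read: its factor $\lambda_2^{-1/2}$ abbreviates $(\gamma'+1/\lambda_2)^{1/2}$, where $\gamma'$ is a smoothness constant of $\ell_i^*$ (Oko et al., 2022, Eq. (50)). Appendix C shows that (7) cannot be uniform as $\lambda_2\to\infty$. Theorem 1 itself holds for every $\lambda_2>0$.

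**Particle complexity.** If $\tilde n=O(1+n\gamma\lambda_2)$, then $\hat C_1^{-1}=O(1)$. Take the largest $\epsilon_T$ and the smallest $M_T$ and $T_{\rm end}$ allowed by (3) and (6). For small $\epsilon_P$, Option (B) then uses $O\big((1+\frac1{n\gamma\lambda_2})\frac1{\gamma\epsilon_P}\big)$ particles per outer iteration. The cost of drawing a particle is a separate question, treated in Proposition 2 of Oko et al. (2022).

## 5 Additional related works

The ascent inequality for exact SDCA, its comparison point, and the telescoping argument for a random output are due to Shalev-Shwartz & Zhang (2012; 2013); see Fareed & Lodhi (2026) for a recent exposition. Oko et al. (2022) adapted them to the entropic dual, and our Lemma 2 adds an error term to that calculation. Lemma 1 refines the boundedness argument of their Lemma 6. Carrying errors additively through a descent inequality is standard for inexact proximal and coordinate methods (Schmidt et al., 2011; Tappenden et al., 2016). The identity behind Proposition 1 is a form of the Gibbs variational principle, and is close to Theorem 3 of Nitanda et al. (2022).

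The ratio decomposition in Lemma 3 is the usual one for self-normalized importance sampling (Agapiou et al., 2017). Power series expansions are also a familiar way to control nonlinear function classes (e.g., Shalev-Shwartz et al., 2011). Our observation is that, once the coordinates are fixed, such an expansion separates the adaptive weights of P-SDCA from the particles.

Nishikawa et al. (2022) extend the particle optimization framework to infinite-dimensional inputs. Nitanda et al. (2023) and Lavigne (2026) analyze different algorithms, namely entropic fictitious play and conditional gradient methods.

## 6 Conclusion

The exponential convergence of P-SDCA follows from the classical SDCA argument and a second moment bound for adaptively re-weighted particles. The factor $e^{4\nu}$ remains because we allow every update in an inner loop to have the largest possible size. It would be interesting to exploit the smaller updates near the optimum and so permit longer re-sampling intervals.

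# Appendix

## A The duality gap (proof of Proposition 1)

Let $p=p[g]$ and let $g'$ satisfy $D(g')>-\infty$. All integrals below are finite because both Gibbs densities are bounded perturbations of a Gaussian. Substituting the formula for $\log p[g']$ into the KL divergence gives

$$P(p)-D(g')=\frac1n\sum_{i=1}^n\big[\ell_i(f_i(g))+\ell_i^*(g_i')-g_i'f_i(g)\big]+\lambda_2\,\mathrm{KL}(p\,\|\,p[g']).$$

Every term on the right is nonnegative, so $D^*\le P(p[g])$. Taking $g'=g$ gives $G=\frac1n\sum_iG_i$. Finally, write $g_i=\ell_i'(y)$ with $|y|\le1$, and put $f=f_i(g)$. By (1) and (A1),

$$G_i(g)=\ell_i(f)-\ell_i(y)-\ell_i'(y)(f-y)\le\frac{(f-y)^2}{2\gamma}\le\frac2\gamma.\qquad\square$$

## B Proof of Theorem 1

### B.1 One coordinate update

In this subsection, fix $g\in\mathcal I$, $i\in[n]$ and $H\in[-1,1]$. Put $x=g_i$ and $z=U_i(x,H)$, and let $g^+$ be $g$ with its $i$-th coordinate replaced by $z$.

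**Lemma 1.** *We have $g^+\in\mathcal I$ and $|z-x|\le2/(\gamma+c)$.*

*Proof.* Write $x=\ell_i'(y)$ with $|y|\le1$. By (1), the optimality condition for (2) is $z=\ell_i'(y^+)$ with $y^+=H-c(z-x)$. Suppose that $z>x$. Since $\ell_i'$ is nondecreasing and $(1/\gamma)$-Lipschitz,

$$y+\gamma(z-x)\le y^+=H-c(z-x).$$

Hence $y^+\in[y,H]\subset[-1,1]$ and $(\gamma+c)(z-x)\le H-y\le2$. The case $z<x$ is symmetric, and the case $z=x$ is trivial. $\square$

**Lemma 2.** *We have*

$$D(g^+)-D(g)\ge\rho\Big(G_i(g)-\frac{(H-f_i(g))^2}{2\gamma}\Big).$$

*Proof.* Put $f=f_i(g)$, $\xi=H-f$, $s=\gamma/(\gamma+c)=n\rho$, and

$$Q(v)=\ell_i^*(x)-\ell_i^*(v)+f\cdot(v-x)-\frac c2(v-x)^2 .$$

The function $\Lambda(a)=\log\langle p[g],e^{ah_i}\rangle$ has $\Lambda(0)=0$ and $\Lambda'(0)=f$. Its second derivative is the variance of $h_i$ under a tilted density, so it is at most $1$. Thus $\Lambda(a)\le af+a^2/2$, and

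$$n\big(D(g^+)-D(g)\big)=\ell_i^*(x)-\ell_i^*(z)-c^{-1}\Lambda\big(-c(z-x)\big)\ge Q(z).$$

By (2), $z$ maximizes the $(\gamma+c)$-strongly concave function $v\mapsto Q(v)+\xi v$. Hence, for every $v$,

$$Q(z)\ge Q(v)+\xi(v-z)+\frac{\gamma+c}2(v-z)^2\ge Q(v)-\frac{\xi^2}{2(\gamma+c)}=Q(v)-\frac{s\xi^2}{2\gamma}.$$

Choose $v=x+s(u-x)$ with $u=\ell_i'(f)$. The strong convexity of $\ell_i^*$ gives

$$Q(v)\ge s\big[\ell_i^*(x)-\ell_i^*(u)+f\cdot(u-x)\big]+\frac s2\big[\gamma(1-s)-cs\big](u-x)^2 .$$

The first bracket equals $G_i(g)$ by (1), and the second is zero. Combine the three displays and divide by $n$. $\square$

### B.2 Error of the particle approximation

**Lemma 3.** *Let $\hat p$ be the empirical measure of $M$ i.i.d. samples from a density $p'$ with $\mathrm{TV}(p'\|p)\le\epsilon$. Let $\phi,\phi_1,\dots,\phi_k$ $(k\ge0)$ be deterministic measurable functions with values in $[-1,1]$. Let $a_1,\dots,a_k\in[-\beta,\beta]$ be random variables, which may depend on the samples in any way, and put $w=\exp(\sum_ja_j\phi_j)$. Then*

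$$\Big\|\frac{\langle\hat p,\phi w\rangle}{\langle\hat p,w\rangle}-\frac{\langle p,\phi w\rangle}{\langle p,w\rangle}\Big\|_{L^2}\le2e^{2k\beta}\big(M^{-1/2}+2\epsilon\big).$$

*Proof.* Put $\mu=\hat p-p$ and $\eta=M^{-1/2}+2\epsilon$. For a deterministic $\psi$ with $|\psi|\le1$, the variable $\langle\mu,\psi\rangle$ has variance at most $1/M$ and mean at most $2\epsilon$ in absolute value. Therefore

$$\|\langle\mu,\psi\rangle\|_{L^2}\le\eta.\tag{8}$$

Expand $w$ in its power series, which converges uniformly in $\theta$, and use $|a_j|\le\beta$. For every outcome,

$$|\langle\mu,\psi w\rangle|\le\sum_{r=0}^\infty\frac{\beta^r}{r!}\sum_{j_1,\dots,j_r\in[k]}\big|\langle\mu,\psi\phi_{j_1}\cdots\phi_{j_r}\rangle\big| .$$

The coefficients $a_j$ no longer appear on the right, and (8) applies to each product. By Minkowski's inequality,

$$\|\langle\mu,\psi w\rangle\|_{L^2}\le\sum_{r=0}^\infty\frac{(k\beta)^r}{r!}\,\eta=e^{k\beta}\eta.\tag{9}$$

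Now let $H=\langle\hat p,\phi w\rangle/\langle\hat p,w\rangle$. Since $|H|\le1$ and $w\ge e^{-k\beta}$,

$$\Big|H-\frac{\langle p,\phi w\rangle}{\langle p,w\rangle}\Big|=\frac{|\langle\mu,\phi w\rangle-H\langle\mu,w\rangle|}{\langle p,w\rangle}\le e^{k\beta}\big(|\langle\mu,\phi w\rangle|+|\langle\mu,w\rangle|\big).$$

Apply (9) with $\psi=\phi$ and with $\psi=1$. $\square$

### B.3 Combining the two estimates

*Proof of Theorem 1.* Since $|H_t|\le1$, Lemma 1 keeps every iterate in $\mathcal I$. By Proposition 1, all expectations below are finite.

**Step 1: the particle error.** Let $\xi_t=H_t-f_{i_t}(g^{(t)})$ and $T=\lfloor t/\tilde n\rfloor$. Define

$$w=\exp\Big(\sum_{\tau=\tilde nT}^{t-1}a_\tau h_{i_\tau}\Big),\qquad a_\tau=-c\big(g^{(\tau+1)}_{i_\tau}-g^{(\tau)}_{i_\tau}\big).$$

By Lemma 1, $|a_\tau|\le\beta:=2c/(\gamma+c)=2\nu/\tilde n$. The weights used at step $t$ are $r_m=w(\theta_m)/M_T$. Moreover, $p[g^{(t)}]=wp/\langle p,w\rangle$ with $p=p[g^{(\tilde nT)}]$. Thus $\xi_t$ is exactly the difference in Lemma 3, with $\phi=h_{i_t}$ and $k=t-\tilde nT<\tilde n$.

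Condition on the history before the $T$-th sampling stage and on the indices $i_{\tilde nT},\dots,i_t$. These indices are independent of the history and the particles. Under this conditioning, the particles are therefore still i.i.d. from $p_T$, while $p$ and the functions $h_{i_\tau}$ are fixed. For $T\ge1$, Lemma 3, the tower property and (3) give

$$\|\xi_t\|_{L^2}\le2e^{4\nu}\cdot3\epsilon_T\le2e^{-\tilde sT/2}.$$

The final bound also holds for $T=0$, because $|\xi_t|\le2$. Since $\rho t/2\le\tilde s(T+1)$ and $e^{\tilde s}<2$, we obtain

$$\frac{\mathbb E\xi_t^2}{2\gamma}\le\frac{b_t}2,\qquad\text{where }b_t:=\frac8\gamma e^{-\rho t/2}.\tag{10}$$

**Step 2: the recursion.** Put $\Delta_t=D^*-\mathbb ED(g^{(t)})$ and $\Gamma_t=\mathbb EG(g^{(t)})$. The index $i_t$ is uniform and independent of $g^{(t)}$, so $\mathbb EG_{i_t}(g^{(t)})=\Gamma_t$. Taking expectations in Lemma 2 and using (10) yields

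$$\rho\Gamma_t\le\Delta_t-\Delta_{t+1}+\frac\rho2b_t\qquad(0\le t<t_{\rm end}).\tag{11}$$

Proposition 1 gives $\Delta_t\le\Gamma_t$ and $\Delta_0\le b_0$. It follows by induction that $\Delta_t\le b_t$ for all $t\le t_{\rm end}$, since

$$\Delta_{t+1}\le(1-\rho)\Delta_t+\frac\rho2b_t\le\Big(1-\frac\rho2\Big)b_t\le b_{t+1}.$$

**Step 3: the output.** Lemma 2 with $H=f_i(g)$ shows that $\rho G_i(g)\le D^*-D(g)$ for every $i$ and every $g\in\mathcal I$. Hence $\rho\Gamma_{t_{\rm end}}\le\Delta_{t_{\rm end}}$. Let $t_0=t_{\rm end}-N+1$, and add to this the inequalities (11) for $t_0\le t<t_{\rm end}$. Both options have $\rho N\le2$, so

$$\rho N\,\mathbb EG(g_{\rm out})=\rho\sum_{t=t_0}^{t_{\rm end}}\Gamma_t\le\Delta_{t_0}+\frac{\rho N}2b_{t_0}\le2b_{t_0}\le\frac{16e}\gamma e^{-\rho t_{\rm end}/2}.$$

As $16e<44$, this proves (4). Conditions (5) and (6) make its right-hand side at most $\epsilon_P$ for $N=1$ and $N\ge n$, respectively. $\square$

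## C Comparison of constants (proof of Corollary 1)

If $B_1=0$, each loss is constant on $[-1,1]$, so $G=0$ on $\mathcal I$ and there is nothing to prove. Otherwise, take $\hat C_1$ and $\hat C_3$ from Theorem 1. Since $\hat C_2\ge1$ and $\log(4nT_{\rm end}/\delta)>1$, the hypotheses imply (3). The conclusion then holds with $\mathcal E$ equal to the whole probability space.

It remains to check (7). From $\tilde s\le1/2$ we get $\hat C_3\le(22/\gamma)\tilde s^{-1}$. From $\tilde n/(n\lambda_2)\ge\gamma\nu$ we get $\hat C_2\ge1+4B_1\gamma\nu$, and so

$$\nu(2\hat C_2+1)\ge3\nu+8B_1\gamma\nu^2\ge4\nu-\frac1{32B_1\gamma}.$$

Thus $\hat C_1^{-1}=3e^{4\nu}=O(e^{\nu(2\hat C_2+1)})$, uniformly in $n$, $\tilde n$ and $\lambda_2$. The remaining factor $\lambda_2^{-1/2}\hat C_2$ in (7) is bounded below when $\lambda_2$ is bounded above. $\square$

The appendix of Oko et al. (2022) defines $\hat C_2$ with $B_2=\max_i\sup_{|x|\le1}|\ell_i'(x)|$ in place of $B_1$. The same proof applies to that version.

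**The range of $\lambda_2$ in Remark 1.** Take $n=\tilde n=1$, $\ell_1(z)=z^2/2$, $h_1=\tanh$, $g^{(0)}=0$ and $\epsilon_P=1/9$. If (7) were uniform as $\lambda_2\to\infty$, then $\hat C_1$ would diverge while the required $t_{\rm end}$ stayed bounded. For large $\lambda_2\ge2$, every sampler would then be admissible, including the uniform distribution on $[1,2]$.

That sampler gives $H_t>3/4$, so $g^{(t+1)}=(H_t+cg^{(t)})/(1+c)\ge1/2$. Since $f_1(g)\le0$ for $g\ge0$, the gap $G(g)=(f_1(g)-g)^2/2$ would be at least $1/8>\epsilon_P$ after every step, a contradiction.
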